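# The Parallel Complexity of Exact and Approximate Neighbor Joining

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor Joining (NJ) builds a tree on n taxa by n − 3 joins, each of which may change the selection criterion of every remaining pair. We study how far this process can be parallelized. Exact NJ is P-complete, and on real inputs it requires Ω(n/log n) rounds of polynomially many linear comparisons. Both lower bounds persist under 'locally closest' joining. The picture changes if each join may miss the optimum of the criterion by δ. For every input whose entries span a range L ≥ δ, such an execution can be computed deterministically in O((L/δ) log² n log log n) rounds of maximal matching. For fixed δ/L this gives polylogarithmic time on n² processors or, sequentially, near-quadratic time with linear working memory. The key fact is that a rescaling of the NJ criterion obeys a convex reduction formula.

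**Key Words:** Neighbor Joining, hierarchical clustering, parallel algorithms, P-completeness, computational complexity

## 1 Introduction

Neighbor Joining [13, 15] has been a standard method for building evolutionary trees from pairwise distances since 1987. Its textbook implementation takes cubic time, stores a quadratic matrix, and performs n − 3 iterations one after the other. Much effort has gone into speeding up the individual iteration [10, 14, 16, 2]. This paper is about the number of iterations that have to be performed in sequence.

The algorithm is outlined in Table 1. When r clusters remain, let R(A) be the sum of the dissimilarities between A and the other clusters. Pairs are compared by the criterion

$$Q(A,B)=D(A,B)-\frac{R(A)+R(B)}{r-2}. \tag{1}$$

---

**Input:** A symmetric real matrix D over a set S of n ≥ 4 elements. The diagonal is ignored.

**Output:** An unrooted binary tree whose leaves are S.

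**Initialization:** Every element forms its own cluster.

**Loop:** While more than three clusters remain:

1. **Selection:** Choose a pair {A, B} that minimizes Q.
2. **Joining:** Replace A and B by A ∪ B, which becomes their parent in the tree.
3. **Reduction:** Set D(A ∪ B, X) ← ½(D(A, X) + D(B, X)) for every other cluster X.

**Finalize:** Attach the last three clusters to a common vertex.

---

Table 1: Neighbor Joining. The reduction is often written with an extra term −½D(A, B), which does not affect the selections [6, 11].

For UPGMA and related algorithms, the order of the joins is flexible. Gronau and Moran [8] showed that when the reduction formula is convex and commutative, one may join any *locally closest pair* (LCP) in place of a *globally closest pair* (GCP) without changing the set of possible outputs. NJ uses the reduction formula of WPGMA, which has both properties. However, it selects by Q and not by D, and one join may change all of Q. Their theorem therefore does not apply.

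We consider two relaxations of Step 1. An *LCP execution* may join any pair that minimizes Q in both of its rows, as in Relaxed Neighbor Joining [5]. A *δ-execution* may join any pair whose *slack*, Q(A, B) − min Q, is at most δ at the moment of the join. An exact execution of NJ is of both kinds.

Let L be the difference between the largest and smallest off-diagonal input entries. Our results are as follows.

- **A small tolerance allows few rounds.** For every input and every 0 < δ ≤ L, a δ-execution can be computed deterministically in O((L/δ) log² n log log n) rounds, each of which joins disjoint pairs (Theorem 3.3). A round takes O(log³ n) time on n² processors. Alternatively, it takes O(n²) sequential time and O(n) working memory, given read-only random access to D. For L/δ ≤ n, the number of rounds is optimal up to the logarithmic factors.
- **The tolerance can be relative.** For fixed ε, polylogarithmically many rounds suffice to make every join achieve 1 − ε of the best available gain (defined in Section 2), or else have slack at most L/poly(n) (Theorem 3.5).
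- **Exact and local selection are sequential.** Exact NJ is P-complete, and finding the tree of any LCP execution is P-hard (Theorem 4.2). On real inputs, either task needs Ω(n/log n) rounds of polynomially many linear comparisons, with no complexity assumption (Theorem 4.3).

A δ-execution need not return the exact NJ tree. It does keep the edge-recovery guarantee of NJ, with an additive loss of δ (Proposition 3.6).

The closest earlier work is that of Dhulipala et al. [3]. They showed that average-linkage clustering of graphs is P-complete, and that a (1 + ε)-approximate version has polylogarithmic depth; see also [1]. We take from them the plan of clearing one band of nearly optimal values at a time. In their setting, a join leaves the values of all other pairs unchanged. For NJ, the exact accelerations cited above have no subcubic worst-case guarantee. Fast Neighbor Joining [4] takes O(n²) time, but its iterations are sequential and it minimizes Q over a restricted set of pairs. We know of no earlier sublinear-depth algorithm that controls every join of NJ on arbitrary inputs, and of no earlier parallel lower bound for NJ.

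Section 2 establishes the convexity of NJ. Section 3 uses it to design the algorithms, and Section 4 contains the lower bounds. Arithmetic operations have unit cost, memory is counted in numbers stored, and the parallel model is the CRCW PRAM.

## 2 Convexity of Neighbor Joining

Write ν(r) = (r − 1)(r − 2). Let F be a symmetric matrix over r ≥ 3 clusters. Denote its off-diagonal row sums by ρ(A), and their total by ρ. The *centering* of F is

$$F^\circ(A,B)=F(A,B)-\frac{\rho(A)+\rho(B)}{r-2}+\frac{\rho}{\nu(r)}. \tag{2}$$

Call a matrix of the form f(A) + f(B) a *shift*. Direct substitution shows that F° has zero row sums and that the centering of a shift is zero. Also, F − F° is a shift.

The *gain* matrix is g = (−D)°. It differs from −Q by a constant. Let m ≥ 0 be its largest entry, so that the slack of a pair is m − g(A, B). The gain is the Z-criterion of [6, 11]. For r ≥ 4, comparing coefficients shows that g(A, B) is (r − 3)/(r − 1) times the mean, over the pairs {X, Y} of other clusters, of

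$$\tfrac12\big(D(A,X)+D(A,Y)+D(B,X)+D(B,Y)\big)-D(A,B)-D(X,Y).$$

Reduced dissimilarities stay within the range of the input, so

$$|g(A,B)|\le 2L\,\frac{r-3}{r-1}. \tag{3}$$

The reduction step is linear and maps shifts to shifts. Hence the gains after any sequence of joins can be found by reducing g and centering the result. Primes will denote values after a join.

**Lemma 2.1.** *Suppose that r ≥ 4 and that an arbitrary pair {A, B} is joined. Put h(X) = ½(g(A, X) + g(B, X)). Then for all other clusters X ≠ Y,*

$$g'(X,Y)=g(X,Y)+\frac{h(X)+h(Y)}{r-3},\qquad g'(A\cup B,X)=h(X)+\frac{h(X)+g(A,B)}{r-3}.$$

*Proof.* Apply the reduction to g. The row of X now has sum −h(X). The row of A ∪ B has sum ∑ₓ h(X) = −g(A, B). The total of the row sums is therefore zero. Substitute these values in (2), with r − 1 in place of r. □

Thus every entry of ν(r − 1)g′ is a convex combination of entries of ν(r)g. In this sense NJ has a convex reduction formula, although the formula updates all entries. We use it in the following form. Let μ = ν(r)m. Given a fixed number μ\* ≥ μ, define the *deficit* of a pair by

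$$y(X,Y)=\frac{\mu^*}{\nu(r)}-g(X,Y).$$

The deficit is at least the slack, and in particular it is nonnegative.

**Corollary 2.2.** *Under any join of a pair {A, B}:*

1. *y′(X, Y) ≥ y(X, Y), and y′(A ∪ B, X) ≥ ½(y(A, X) + y(B, X));*
2. *μ does not increase;*
3. *the slack of a pair disjoint from {A, B} grows by at most 8L/(r − 1).*

*Proof.* Each fraction in Lemma 2.1 is at most 2m/(r − 3), while

$$\frac{\mu^*}{\nu(r-1)}-\frac{\mu^*}{\nu(r)}=\frac{2}{r-3}\cdot\frac{\mu^*}{\nu(r)}\ge\frac{2m}{r-3}.$$

This proves the first claim. Taking μ\* = μ gives y′ ≥ 0, which is the second claim. By (3), each fraction in Lemma 2.1 has absolute value at most 4L/(r − 1). So m rises by at most this amount, and the gain of a surviving pair falls by at most this amount. □

**Discussion:** Bounds on the change of Q between iterations are used for pruning in [16, 2]. What we need from Corollary 2.2 is more specific: deficits are always at least as large as the WPGMA reduction alone would make them, whichever pairs are joined.

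## 3 Implementing Neighbor Joining in Few Rounds

Our algorithms consist of *phases*, described in Table 2. A phase fixes μ\* and joins pairs of small deficit until none is left. Repeatedly joining a maximal matching at a fixed threshold is not enough, because one cluster may keep absorbing its neighbors one at a time. To prevent this, the threshold is lowered slightly whenever the matching becomes small. Let ℓ = ⌈log₂ n⌉.

---

**Parameters:** A threshold θ > 0, and a rule that selects a nonempty *batch* of pairs from a nonempty matching.

**Initialization:** Set μ\* ← μ, t ← θ and u ← r. Start the first *stage*.

**Loop (one round):** While more than three clusters remain:

1. **Matching:** Compute a maximal matching M in the graph of pairs of deficit at most t. If M is empty, end the phase.
2. **Small matching:** If |M| ≤ u/4, set u ← 2|M| and t ← (1 − 1/ℓ)t, and start a new stage.
3. **Large matching:** Otherwise, select a batch from M and join all of its pairs.

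---

Table 2: One phase.

The WPGMA reduction is commutative [8], so the result of a batch does not depend on the order of its pairs. We list each batch in an arbitrary order to obtain a sequential execution.

**Lemma 3.1.** *A stage with parameter u makes at most u log₂(4ℓ) joins.*

*Proof.* Mark u clusters at the start of the stage. In the first stage, mark all clusters. In a later stage, mark the endpoints of the matching that ended the previous stage. By maximality of that matching, any two unmarked clusters have deficit greater than t⁺ = t/(1 − 1/ℓ), where t is the threshold of the present stage.

Give weight w = 1 to marked clusters and weight w = 0 to the others. Give the union of two clusters the mean of their weights. We claim that throughout the stage,

$$y(A,B)\ge (1-w(A))(1-w(B))\,t^+.$$

This holds initially, since deficits are nonnegative, and Corollary 2.2(1) preserves it.

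A joined pair had deficit at most t at the start of its round. Hence (1 − w(A))(1 − w(B)) ≤ 1 − 1/ℓ, and so w(A) + w(B) ≥ 1/ℓ. In particular, every nonzero weight is at least 1/(2ℓ).

Give potential 0 to a cluster of weight 0, and potential log₂(4ℓw) ≥ 1 to a cluster of weight w > 0. If one of two joined clusters has weight 0, the weight of the other is halved, and the total potential drops by 1. If both have positive weight, the new potential is at most the larger of the two old ones, so the total drops by at least 1. The total starts at u log₂(4ℓ) and stays nonnegative. □

**Lemma 3.2.** *A phase has at most ℓ stages and makes at least one join. Suppose it starts with r₀ clusters and maximal gain m₀, and ends with r > 3 clusters. Then at its end*

$$0\le\mu<\mu^*-\theta\,\nu(r)/4. \tag{4}$$

*Consequently, either r < r₀/2 or μ < (1 − θ/(28m₀))μ\*.*

*Proof.* Each change of stage at least halves u, and 2 ≤ u ≤ n. So there are at most ℓ stages, and t ≥ (1 − 1/ℓ)^ℓ θ ≥ θ/4 throughout. A pair of maximal gain has deficit 0 until the first join, so some join is made.

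When M is empty, all deficits exceed θ/4, which gives (4). If r ≥ r₀/2, then ν(r)/ν(r₀) ≥ ν(r)/ν(2r) ≥ 1/7. The last claim follows because μ\* = ν(r₀)m₀. □

**The cost of a round.** With n² processors, the gains, the value μ and the reduced matrix can be computed in O(log n) time. A maximal matching can be found deterministically in O(log³ n) time with a number of processors linear in the size of the graph [9].

A sequential implementation need not store the reduced matrix. Keep the elements grouped by cluster, and give an element that has taken part in d joins the coefficient ω = 2^(−d). Then

$$D(A,B)=\sum_{i\in A}\sum_{j\in B}\omega(i)\,\omega(j)\,D(i,j).$$

Evaluating this for all cluster pairs takes O(n²) time. One such scan gives the row sums, a second gives μ, and a third builds a greedy maximal matching. A round therefore takes O(n²) time and O(n) working memory.

**Theorem 3.3.** *For every input and every 0 < δ ≤ L, a δ-execution of NJ can be computed deterministically in O((L/δ) log² n log log n) rounds. Each round takes O(log³ n) time on n² processors. Alternatively, each round takes O(n²) sequential time and O(n) working memory, given read-only random access to D.*

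*Proof.* Run phases with θ = δ/2 until three clusters remain. As the batch, take any min{|M|, ⌈δr/(32L)⌉} pairs of M. This is at most r − 3 pairs.

At the start of a round, each pair of the batch has slack at most δ/2. At most δr/(32L) joins of the batch precede it. By Corollary 2.2(3), each of them adds at most 16L/r to its slack. Its slack when joined is therefore at most δ.

Next we count phases. By Lemma 3.2 and (3), every phase except the last either halves r or multiplies μ by less than 1 − δ/(112L). Initially μ ≤ 2Ln², and μ never increases. By (4), every phase except the last starts with μ > 3δ/4. So there are O((L/δ) log(nL/δ)) phases. There are also at most n phases, so their number is O((L/δ) log n) for every δ.

It remains to count three kinds of rounds.

- Each stage has at most one round without a join.
- A round that joins all of M makes more than u/4 joins. By Lemma 3.1, a stage has O(log log n) such rounds.
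- Every other round multiplies r by at most 1 − δ/(32L). There are O((L/δ) log n) such rounds in the whole execution.

Since a phase has at most ℓ stages, the bound follows. □

Each round lengthens the reduced entries by at most two bits. So for integer inputs and polylogarithmic L/δ, the algorithm is in NC when bit operations are counted as well.

The gains may be much smaller than L, and then a relative tolerance is more informative. The difficulty is that a single join can lower another pair's gain by an amount comparable to m. The batch must therefore consist of pairs that interfere little with one another.

**Lemma 3.4.** *Suppose that k items have symmetric nonnegative pairwise weights, and that the weights at each item sum to at most W. For every integer K ≥ 1, one can find at least k/(2K) items such that the weights from each of them to the others selected sum to at most 2W/K. For 2 ≤ k ≤ n, this takes O(log³ n) time on n² processors. Sequentially, it takes O(k²) time and O(k) memory, and reads each weight O(1) times.*

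*Proof.* If k ≤ 2K, take one item. Otherwise we color the items by residues modulo K, using a standard derandomization of a random coloring. Start with singleton blocks and merge them along a balanced binary tree. At each merge, add a common residue to the colors of one block. Choose it so that at most 1/K of the weight between the two blocks connects equal colors.

At the end, the mean weight from an item to the items of its own color is at most W/K. At least half of the items have such weight at most 2W/K. Among these items, take those of the most frequent color.

A merge only requires the weights between its two blocks to be summed by color difference. Sequentially this uses K counters. In parallel, each of the O(log k) levels is handled by sorting and prefix sums. □

**Theorem 3.5.** *Let 0 < ε < 1 and 0 < δ ≤ L. For every input, one can deterministically compute an execution in which each join has gain at least (1 − ε)m or slack at most δ. This takes O(ε⁻² log(nL/δ) log n log log n) rounds, with the same cost per round as in Theorem 3.3.*

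*Proof.* While μ > δ, run phases with θ = εm₀/2, where m₀ is the maximal gain at the start of the phase. For disjoint pairs e and f, let y(e, f) be the mean of the four deficits between a cluster of e and a cluster of f. Define g(e, f) likewise.

Every row of y sums to μ\*/(r − 2). Hence, for each e in M,

$$\sum_{f\in M\setminus\{e\}}y(e,f)\le\frac{\mu^*}{2(r-2)}\le\frac{\mu^*}{r-1}.$$

Select the batch by Lemma 3.4, with these weights and K = ⌈8/ε⌉. Within the batch, the weights at each pair sum to at most λ = εμ\*/(4(r − 1)). The batch is a single pair unless r > 32, so it leaves at least three clusters.

Consider a pair e of the batch. Let J be the set of the k pairs that precede it, and put s = r − k. Reduce g by the joins in J. The row sums of the two clusters of e add up to $-2\sum_{f\in J}g(e,f)$.

To find the total of all row sums, let χ be the indicator of the clusters covered by J. The total is the sum of (1 − χ(X)/2)(1 − χ(Y)/2)g(X, Y) over ordered pairs (X, Y) with {X, Y} ∉ J. Since g has zero row sums, it equals $\sum_{f\ne f'\in J}g(f,f')$, where the sum is over ordered pairs.

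Now apply (2) and the identity ν(s) + 2k(s − 1) + k(k − 1) = ν(r). The deficit y_J(e) of e at the moment of its join satisfies

$$\nu(s)\,y_J(e)=\nu(s)\,y(e)+2(s-1)\sum_{f\in J}y(e,f)+\sum_{f\ne f'\in J}y(f,f').$$

The first term is at most ν(r₀)θ = εμ\*/2. The other two add up to at most (2(s − 1) + k)λ ≤ εμ\*/2. So the gain of e is at least (1 − ε)μ\*/ν(s). By Corollary 2.2(2), this is at least 1 − ε times the maximal gain at that moment.

By Lemma 3.2, every phase except the last halves r or multiplies μ by less than 1 − ε/56. So there are O(ε⁻¹ log(nL/δ)) phases. Each batch has more than u/(8K) pairs, so by Lemma 3.1 a stage has O(ε⁻¹ log log n) rounds.

Finally, suppose that μ ≤ δ. The zero row sums give g ≥ −(r − 2)m, so every slack is at most (r − 1)m ≤ μ ≤ δ. This remains true under all further joins. We may therefore finish with O(log n) rounds of arbitrary matchings. □

We next show that the tolerance costs little in accuracy. The case δ = 0 of the following proposition is the edge-radius theorem of Mihaescu, Levy and Pachter [11], and the proof is their averaging argument with the margin made explicit.

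**Proposition 3.6.** *Let T be a tree with leaf set S and nonnegative edge lengths, whose path metric differs from D by at most η in each entry. Then the output of every δ-execution contains the split of each edge of T that is longer than 4η + δ.*

*Proof.* Fix such an edge, of length λ. Subtract from D the shift whose value f(i) is the distance in T from i to the nearer endpoint of the edge. Slacks are unchanged. Entries across the split now lie in [λ − η, λ + η], and entries within a side are at most η. Joins within a side preserve both properties. It suffices to show that no pair across the split is joined while both sides have at least two clusters.

Let the sides be P and P′, with 2 ≤ p ≤ p′ clusters. Take A ∈ P and B ∈ P′. Let Φ be r − 2 times the difference between Q(A, B) and the mean of Q over the pairs in P. We examine the coefficients of Φ as a linear form in the entries of D. Put c = 2p′ − 2 ≥ r − 2.

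- An entry within P has coefficient at most 4/p − 2(r − 2)/(p(p − 1)) ≤ 0. An entry within P′ has coefficient 0 or −1.
- An entry (X, Y) with X ∈ P and Y ∈ P′ has coefficient 2/p − [X = A] − [Y = B] + (r − 2)[X = A, Y = B]. These coefficients sum to c. At most r − 2 of them are negative, and each is at least −1, so their absolute values sum to at most 3c.

The form Φ vanishes on constant matrices, so the coefficients within the sides sum to −c. Therefore Φ ≥ cλ − 3cη − cη > (r − 2)δ, and the slack of {A, B} exceeds δ. □

**Discussion:** The factor L/δ in Theorem 3.3 is necessary for any algorithm that works in rounds of disjoint joins. Place the elements on k + 1 ≤ n points of a line at spacing 2δ, using every point, so that k = L/(2δ). By Proposition 3.6, the output contains at least k − 2 nested splits, and their edges lie on one path. A tree built in j rounds has diameter at most 2j + 2. Hence j ≥ (k − 4)/2.

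## 4 Lower Bounds for the GCP and LCP Schemes

The last argument does not restrict algorithms that find the tree without performing the joins. To obtain such a restriction, we show that NJ can carry out an arbitrary sequential computation. The results of earlier joins are passed to later ones through the row sums in (1).

A *threshold program* of length N consists of real numbers b_t (1 ≤ t ≤ N) and a_{st} (s < t), with |b_t| ≤ 1 and $\sum_{s<t}|a_{st}|\le1$. It computes

$$v_t=b_t+\sum_{s<t}a_{st}\sigma_s,\qquad \sigma_t=\operatorname{sign}(v_t).$$

It has *margin* γ ∈ (0, 1] if |v_t| ≥ γ for all t. Two leaves of a tree form a *cherry* if they have a common neighbor.

Given a program, put n = 2000N, κ = 1/(40N) and r_t = n − t + 1. Gate t is represented by three elements $c_t,p_t^{+},p_t^{-}$. There are also two *hubs* o₁ and o₂, and the remaining elements are *fillers*. Divide the non-hub elements into equal halves H₁ and H₂, with all gate elements in H₁. Define D = E + 3 off the diagonal, where the symmetric matrix E has the following entries for σ, τ ∈ {+1, −1}, and zeros elsewhere:

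$$\begin{aligned}
E(c_t,c_{t+1})&=-1+(2t+1)\kappa &&(t<N),\\
E(c_t,p_t^{\tau})&=-1+2t\kappa-\frac{\tau b_t}{10(r_t-3)},\\
E(p_s^{\sigma},p_t^{\tau})&=-\sigma\tau\,a_{st}/5 &&(s<t),\\
E(o_i,c_N)&=-0.8,\\
E(o_i,x)&=-0.7\ \text{ for }x\in H_i,\qquad +0.7\ \text{ for }x\in H_{3-i} &&(x\ne c_N).
\end{aligned}$$

All off-diagonal entries of D lie in [2, 3.7], so D is a metric and L ≤ 1.7.

**Lemma 4.1.** *Suppose that the program has margin γ. In every LCP execution on D, and in every δ-execution with δ ≤ γ/(5n), the t-th join is $\{c_t,p_t^{\sigma_t}\}$ for t = 1, …, N.*

*Proof.* Adding a constant is a shift, so we may run NJ on E. Suppose that the first t − 1 joins are as stated. Then r = r_t and r − 2 ≥ 1998N. Call the elements of gates t, …, N *pending*. Put π(X) = R(X)/(r − 2). The row of X in Q is ordered by the values E(X, Y) − π(Y).

We first bound π. Consider a pending element $p_j^\tau$. Its two hub entries cancel, and so do its two entries with any other pending gate. A gate s < t contributes −σ_s τ a_{sj}/10 through its joined cluster and σ_s τ a_{sj}/5 through its leftover element. Thus

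$$R(p_j^\tau)=E(c_j,p_j^\tau)+\frac{\tau}{10}\sum_{s<t}a_{sj}\sigma_s. \tag{5}$$

A pending c_j has at most six nonzero entries. So every pending element has |R| ≤ 6, and hence |π| < κ/8. Any other non-hub cluster has |R| ≤ 3N + 2. The row sum of a hub starts with absolute value at most 1.5 and has changed by 0.7 with each join. Hence |π| < 0.004 for all clusters.

We can now find the best partner of every cluster.

1. A filler, a joined cluster or a leftover element has entry −0.7 with the hub of its half. Its other entries are at least −0.5. Its best partner is that hub.
2. A hub has entry −0.8 with c_N, and its other entries are at least −0.7. Its best partner is c_N.
3. A pending $p_j^\tau$ has entry at most −0.9 with c_j, and its other entries are at least −0.7. Its best partner is c_j.
4. For j > t, the entries of c_j with $c_{j-1}$, $p_j^\pm$ and $c_{j+1}$ (if it exists) are −1 + (2j − 1)κ, −1 + 2jκ and −1 + (2j + 1)κ, up to κ/100. These are at most −0.9, and its other entries are at least −0.8. Its best partner is $c_{j-1}$.
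5. The entry of c_t with the cluster containing $c_{t-1}$, if there is one, is at least −0.5. As in case 4, the two best partners of c_t are therefore $p_t^+$ and $p_t^-$.

Each of these preferences holds with a gap in Q of at least κ/2 = 25/n. It remains to compare $p_t^+$ with $p_t^-$. By (5),

$$E(c_t,p_t^\tau)-\pi(p_t^\tau)=\frac{r-3}{r-2}\,(-1+2t\kappa)-\frac{\tau v_t}{10(r-2)}.$$

So the best partner of c_t is $p_t^{\sigma_t}$, with a gap of |v_t|/(5(r − 2)) > γ/(5n).

The only two clusters that are each other's best partner are c_t and $p_t^{\sigma_t}$. Every other pair is beaten by more than γ/(5n) in one of its rows. Such a pair is not locally closest, and its slack exceeds δ. □

**Theorem 4.2.** *Deciding whether two given elements form a cherry of the NJ tree is P-complete, under any polynomial-time tie-breaking rule. It is P-hard to output the tree of some LCP execution, or of some δ-execution with δ = L/(20n). These claims hold for metrics whose entries are rationals of O(log n) bits.*

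*Proof.* NJ runs in polynomial time, since each reduction adds only O(1) bits to the entries.

Evaluating a topologically ordered circuit of binary NOR gates is P-complete [7]. Encode true by +1 and false by −1. A constant input is a gate with b_t = ±1. The NOR of gates s and s′ is the sign of −(1 + σ_s + σ_{s′})/2. This gives a threshold program of margin ½, and D can be written down in logarithmic space. By Lemma 4.1, in each of the executions considered, $\{c_N,p_N^+\}$ is a cherry exactly when the last gate is true. □

The reduction uses only O(N) elements for a circuit of N gates. Suppose that for some α > 0, δ-executions could always be computed in time (L/δ)^(1−α) polylog n with polynomially many processors. Then every circuit of size N could be evaluated in parallel time N^(1−α) polylog N.

For an unconditional bound, consider algorithms that access a real input in *rounds of tests*. In each round the algorithm learns the signs of at most P polynomials of degree at most d in the entries of D. It chooses them according to all earlier answers, and all other computation is free. We count the different outputs along a line of inputs, following the parametric method of Mulmuley [12].

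**Theorem 4.3.** *Let n be a multiple of 2000. Suppose that a deterministic algorithm outputs, for every real metric on n elements, the tree of some LCP execution (for instance, an exact NJ tree). Then in the worst case it uses at least*

$$\frac{n}{2000\,\log_2(dP+1)}$$

*rounds of tests.*

*Proof.* For z ∈ (−1, 1), take the program with b_t = z and a_{st} = −2^(−s). It performs a binary search for z. Divide (−1, 1) into 2^N open intervals of equal length. Inside each of them the margin is positive, and different intervals give different sequences (σ₁, …, σ_N). By Lemma 4.1, no tree is a correct output for points of two different intervals.

The matrix D depends affinely on z. Each test is therefore a polynomial in z of degree at most d, which either vanishes identically or has at most d roots. By induction, after j rounds, all but finitely many points of (−1, 1) are covered by at most (dP + 1)^j open intervals on each of which all answers are constant. When the algorithm stops, its output is constant on each of these intervals. Hence (dP + 1)^j ≥ 2^N. □

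In particular, polynomially many linear comparisons per round cannot reduce the n − 3 iterations of NJ by more than a factor O(log n). This bound uses inputs that differ by exponentially small amounts, whereas Theorem 4.2 applies to short rational inputs.

To summarize, the passage from globally to locally closest pairs, which gives the optimal implementation of UPGMA, leaves NJ P-hard. A tolerance of any fixed fraction of the input range allows polylogarithmic parallel time, or near-quadratic time in linear memory, and still recovers all sufficiently long edges.
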